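# Sharp cost of ratio tracking for pure exploration in linear bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

LinGapE finds the best arm of a linear bandit by repeatedly choosing a pair of arms and tracking the sampling ratio that is optimal for that pair. Its guarantee exceeds the lower bound by a factor of order $K$, the number of arms, where one would expect the dimension $d$. We show that the algorithm really incurs this factor. On an open set of three-dimensional instances, it uses at least $K/4$ times the optimal number of samples as the error probability vanishes. We prove a matching upper bound $(1/4+o(1))K$ when $d\log(K\kappa)=o(K)$, where $\kappa$ is the ratio of the largest gap to the smallest. For generic planar instances the loss is only logarithmic. We also show that, at every confidence level, the guarantee claimed for LinGapE in terms of the sum of pairwise complexities is off by a factor of order $K$. Changing one line of the algorithm replaces $K$ by $d$, up to logarithms.

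## 1 Introduction

In a *multi-armed bandit* (Robbins, 1952), an agent learns about $K$ unknown reward distributions by sampling them one at a time. *Best arm identification* with fixed confidence (Even-Dar et al., 2006) asks for the arm of largest mean, with error probability at most $\delta$ and with few samples. In a *linear bandit*, the means are linear in known $d$-dimensional features. A sample from one arm is then informative about the others, so the cost should be governed by $d$ even when $K$ is large.

Soare et al. (2014) approached this problem through static and phased experimental designs. Xu, Honda and Sugiyama (2018) introduced LinGapE, which revises its plan after every observation. It selects the empirical best arm and a challenger, and a linear program gives the best sampling ratio for estimating their gap. It then pulls the arm that lags furthest behind this ratio. We call this the *ratio rule*. It is the rule for which Xu et al. prove a sample complexity bound, and that bound is within a factor of order $K$ of the lower bound.

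The ratio rule was carried over to generalized linear models by Kazerouni and Wein (2019) and to top-$m$ identification by Réda et al. (2021). Their bounds also grow linearly in $K$. Other methods reach the lower bound up to logarithms (Fiez et al., 2019), or exactly as $\delta\to0$ (Degenne et al., 2020; Jedra and Proutiere, 2020). Degenne et al. (2020) note that it is unclear whether LinGapE is asymptotically optimal. Fiez et al. (2019) point out the cost of its initialization, but this cost is only an additive $K$. Xu et al. also propose a greedy rule, which Zaki et al. (2019) study on two- and three-armed problems. We do not treat that rule here.

The following example shows what can go wrong. Let the best arm be $e_3$, and let $m$ rivals have features close to $e_1$. The optimal ratio against any one rival is half and half. Because the rivals share their samples, it is also optimal to give half of all samples to the best arm. The ratio rule, however, compares the count of the best arm with the count of the *current* challenger alone. If every rival takes an equal turn as challenger, the best arm receives only a fraction $1/(m+1)$ of the samples.

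The closest earlier observation that we know is due to Degenne and Koolen (2019), who noted that direct tracking of changing targets need not approach their convex hull. In LinGapE the targets are generated by the algorithm itself. The difficulty is therefore to prove that it produces a harmful sequence, and to bound the harm.

Our contribution is to do both, with matching leading constants. The worst-case loss is about $K/4$, and it already occurs in dimension three. A second construction disproves Theorem 3 of Xu et al. (2018), together with the sample complexity bound that would follow from it.

## 2 Problem formulation

An instance consists of features $x_1,\dots,x_K$ spanning $\mathbb R^d$ and a parameter $\theta$ with $\|\theta\|_2\le S$. Pulling arm $a_t$ yields $r_t=x_{a_t}^\top\theta+\varepsilon_t$, with independent standard Gaussian noise. The best arm $a^*$ is unique and must be identified exactly. We write $\Delta_j=(x_{a^*}-x_j)^\top\theta$ and $L=\max_k\|x_k\|_2$. The largest and smallest positive gaps are $\Delta_{\max}$ and $\Delta_{\min}$, and $\kappa=\Delta_{\max}/\Delta_{\min}$.

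For each $y\neq0$, fix a solution $w(y)$ of

$$\min_w\|w\|_1\quad\text{subject to}\quad\sum_kw_kx_k=y,\tag{1}$$

and put $p_k(y)=|w_k(y)|/\|w(y)\|_1$ and $\rho(y)=\|w(y)\|_1^2$. The ratio $p(y)$ minimizes the variance for estimating $y^\top\theta$, and $\rho(y)$ is that variance per sample (Elfving, 1952). The square is absent from one display of Xu et al., but their appendix uses the present definition. Note that $\sqrt\rho$ is a norm and that $\rho(x_i-x_j)\le4$.

For $j\ne a^*$ let $h_j=\rho(x_{a^*}-x_j)/\Delta_j^2$, and define

$$H=\max_{j\neq a^*}h_j,\qquad H'=\sum_{j\ne a^*}h_j,\qquad H^*=\inf_p\max_{j\ne a^*}\frac{\|x_{a^*}-x_j\|^2_{(\sum_kp_kx_kx_k^\top)^{-1}}}{\Delta_j^2},$$

where $p$ ranges over positive probability vectors. Xu et al. denote the first two by $H_{\rm oracle}$ and $H'_{\rm oracle}$. Elfving's theorem gives $H\le H^*$. The optimal expected number of samples is $(2+o(1))H^*\log(1/\delta)$ as $\delta\to0$ (Degenne et al., 2020; Jedra and Proutiere, 2020).

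Accordingly, the *overhead* of an algorithm with stopping time $\tau$ on a fixed instance is the infimum of all $r$ such that

$$\mathbb P\big[\tau\le r\cdot2H^*\log(1/\delta)\big]\to1\qquad(\delta\to0).$$

## 3 Confidence Bounds

For $\lambda>0$, let $A_t=\lambda I+\sum_{s\le t}x_{a_s}x_{a_s}^\top$ and $\hat\theta_t=A_t^{-1}\sum_{s\le t}x_{a_s}r_s$. We abbreviate $\|y\|_t=(y^\top A_t^{-1}y)^{1/2}$. LinGapE uses the width

$$C_t=\sqrt{2\log(K^2/\delta)+\log\det(A_t/\lambda)}+\sqrt\lambda\,S.$$

The factor $K^2$ plays no role in our results.

**Proposition 1** (Abbasi-Yadkori et al., 2011, Theorem 2). *For any sampling rule, with probability at least $1-\delta$, $\|\hat\theta_t-\theta\|_{A_t}\le C_t$ for all $t$.*

## 4 Arm Selection Strategies

LinGapE first pulls every arm once. At each round $t\ge K$ it computes the *leader* $i_t\in\arg\max_ix_i^\top\hat\theta_t$ and the indices

$$I_t(j)=(x_j-x_{i_t})^\top\hat\theta_t+C_t\|x_j-x_{i_t}\|_t.$$

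The *challenger* $j_t$ maximizes $I_t$. We set $B(t)=I_t(j_t)$ and $y_t=x_{i_t}-x_{j_t}$. If $B(t)\le0$, the algorithm stops and returns $i_t$. Otherwise the ratio rule pulls

$$a_{t+1}\in\arg\min_{k:\,p_k(y_t)>0}T_k(t)/p_k(y_t),\tag{2}$$

where $T_k(t)$ counts the pulls of arm $k$. Ties are broken arbitrarily. Unless stated otherwise, LinGapE means the algorithm with rule (2).

For comparison, we also consider the *variance rule*

$$a_{t+1}\in\arg\max_{k:\,p_k(y_t)>0}\|x_k\|_t.\tag{3}$$

This applies the largest-variance choice of Réda et al. (2021) to the support of (1) in place of the pair $\{i_t,j_t\}$. By Proposition 1, both versions err with probability at most $\delta$.

## 5 Sample Complexity

### 5.1 Lower and Upper Bounds

We begin with the lower bound.

**Theorem 1.** *For every $K\ge4$ there is a nonempty open set of instances with $K$ arms, $d=3$ and $\kappa\le K$ on which, for every $\lambda>0$ and $S\ge\|\theta\|_2$, LinGapE satisfies*

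$$\mathbb P\Big[\tau\ge\frac K4\cdot2H^*\log\frac1\delta\Big]\to1\qquad(\delta\to0).$$

The proof is in Appendix B. It uses the width only through $C_t^2=(2+o(1))\log(1/\delta)$, so a sharper treatment of the determinant cannot remove the loss. All gaps in these instances exceed one. Hence even the static allocation of Soare et al. (2014) needs only $O(\log(1/\delta))$ samples on them as $\delta\to0$, with a constant independent of $K$.

For the upper bound, call two arms *partners* if both lie in the support of $w(x_{a^*}-x_j)$ for some $j$. Let $D$ be the largest number of partners of an arm, counting the arm itself.

**Theorem 2.** *Fix an instance, $\lambda$ and $S$, and let $\Lambda=4d\log(36K\kappa)$. With probability tending to one as $\delta\to0$, LinGapE satisfies*

$$\frac{\tau}{2\log(1/\delta)}\le(1+o(1))\min\Big\{H',\ \ H\Big[1+\Big(\frac{\sqrt K}2+\sqrt\Lambda\Big)^2\Big],\ \ H\big[1+D(d+\Lambda)\big]\Big\}.$$

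*If $d=2$ and (1) has a unique solution for each $y=x_{a^*}-x_j$, then $D\le3$.*

The proof is in Appendix C. Since $H\le H^*$, the two theorems give the following.

**Corollary 1.** *Let $K\to\infty$ with $d\ge3$, $\kappa\ge K$ and $d\log\kappa=o(K)$. Over instances with $K$ arms, dimension at most $d$ and gap ratio at most $\kappa$, the worst overhead of LinGapE is $(1/4+o(1))K$. On planar instances with unique solutions to (1), it is at most $7+24\log(36K\kappa)$.*

Some restriction on the gaps is necessary for the constant $1/4$.

**Theorem 3.** *For every even $K\ge4$ there is an instance with $d=3$ on which the overhead is at least $(K-3)/2$, under either (2) or (3).*

The proof, in Appendix D, uses gaps on many widely separated scales.

### 5.2 Discussion on Problem Complexity

Xu et al. (2018) express their guarantee through

$$H_0=9\sum_{k=1}^K\max_{i\ne j}\frac{p_k(x_i-x_j)\,\rho(x_i-x_j)}{\max(\Delta_i,\Delta_j)^2}.$$

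For $\lambda\le2S^{-2}\log(K^2/\delta)$, their Theorem 2 gives, with probability at least $1-\delta$,

$$\tau\le K+8H_0\log(K^2/\delta)+4dH_0\log P,\tag{4}$$

where $P$ is polynomially bounded in $H_0,d,K,L,1/\lambda$ and $\log(1/\delta)$. Their Theorem 3 asserts that $H_0\le72H'$. This would make LinGapE nearly optimal whenever one comparison dominates the sum $H'$.

The last step of that proof uses $\sum_kp_k(y)=1$, although the maximizing direction $y$ depends on $k$. The weaker inequality $H_0\le36KH$ is valid, because $\sqrt{\rho(x_i-x_j)}\le\sqrt H(\Delta_i+\Delta_j)$. The next theorem shows that the stronger inequality is false, and that no other analysis can recover its consequence for $\tau$.

**Theorem 4.** *There is a universal $c>0$ with the following property. For every $K\ge5$, $\delta\in(0,1)$, $\lambda>0$ and $S\ge2$, there is an instance with $d=4$ such that*

$$\max(K,L,1/\lambda)\le H'\le2H,\qquad H_0\ge4(K-3)H',$$

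*and LinGapE satisfies*

$$\mathbb P\big[\tau\ge c\,K\,H'\log(H'/\delta)\big]\ge0.9.$$

The proof is in Appendix E. On these instances, (4) and $H_0\le72H'$ would give $\tau=O(H'\log(H'/\delta))$, which is too small by a factor of order $K$. Bound (4) with $H_0\le36KH$ is tight up to a constant. The instance depends on $\delta$, so there is no conflict with the first bound of Theorem 2. That bound holds for each fixed instance, but not uniformly.

### 5.3 Comparison of Arm Selection Strategies

The loss in Theorems 1 and 4 comes from judging an arm by its own count. Rule (3) keeps the same linear program and avoids this loss.

**Theorem 5.** *Under rule (3), the overhead is at most $1+\Lambda$. Moreover, for every $\delta$, with probability at least $1-\delta$, every finite $t$ with $K\le t\le\tau$ satisfies*

$$t\le K+32\,H\,C_t^2\log\det(A_t/\lambda).$$

The proof is at the end of Appendix C.

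## 6 Conclusions

The factor $K$ in the guarantee for LinGapE cannot be replaced by any function of the dimension. In fixed dimension $d\ge3$ with a subexponential gap ratio, its sharp value is $(1/4+o(1))K$. At a fixed confidence level, a loss of order $K$ occurs even when a single comparison accounts for almost all of $H'$. We have not determined the leading constant for unrestricted gap ratios. Theorem 3 and the bound $H'\le(K-1)H$ place it between $1/2$ and $1$.

## Reference

Y. Abbasi-Yadkori, D. Pál and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

R. Degenne, P. Ménard, X. Shang and M. Valko. Gamification of pure exploration for linear bandits. *ICML*, 2020.

G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23, 1952.

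E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

V. Gabillon, M. Ghavamzadeh and A. Lazaric. Best arm identification: a unified approach to fixed budget and fixed confidence. *NeurIPS*, 2012.

Y. Jedra and A. Proutiere. Optimal best-arm identification in linear bandits. *NeurIPS*, 2020.

A. Kazerouni and L. M. Wein. Best arm identification in generalized linear bandits. arXiv:1905.08224, 2019.

H. Kesten. An iterated logarithm law for local time. *Duke Mathematical Journal*, 32, 1965.

C. Réda, E. Kaufmann and A. Delahaye-Duriez. Top-$m$ identification for linear bandits. *AISTATS*, 2021.

H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the AMS*, 58, 1952.

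M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.

L. Xu, J. Honda and M. Sugiyama. Fully adaptive algorithm for pure exploration in linear bandits. *AISTATS*, 2018. Statements and numbering refer to arXiv:1710.05552.

M. Zaki, A. Mohan and A. Gopalan. Towards optimal and efficient best arm identification in linear bandits. arXiv:1911.01695, 2019.

## Appendix A: Lemmas for Proofs of Theorems

Throughout, $\sigma_t=\|x_{a_{t+1}}\|_t$. The first inequality in (5) below follows from Lemma 1 of Xu et al. (2018). The second is the source of the constant $1/4$.

**Lemma 1.** *For $t\ge K$ and any representation $y=\sum_kw_kx_k$, we have $\|y\|_t^2\le\sum_kw_k^2/T_k(t)$. In particular, $\|x_k\|_t^2\le1/T_k(t)\le1$. If $t<\tau$ and $a=a_{t+1}$, then rule (2) gives*

$$\|y_t\|_t^2\le\frac{\rho(y_t)p_a(y_t)}{T_a(t)},\qquad\|y_t\|_t\le\sqrt{\rho(y_t)}\Big(\sigma_t+\frac1{2\sqrt{T_a(t)}}\Big),\tag{5}$$

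*and rule (3) gives $\|y_t\|_t^2\le\rho(y_t)\sigma_t^2\le\rho(y_t)/T_a(t)$.*

*Proof.* By Cauchy–Schwarz, $(u^\top y)^2\le(\sum_kw_k^2/T_k)\,u^\top A_tu$. Taking $u=A_t^{-1}y$ proves the first claim.

Now let $w=w(y_t)$, so that $w_k^2=\rho p_k^2$. Rule (2) ensures $T_k\ge p_kT_a/p_a$ for all $k$. The first claim then gives

$$\|y_t\|_t^2\le\frac{\rho p_a}{T_a},\qquad\|y_t-w_ax_a\|_t^2\le\frac{\rho p_a(1-p_a)}{T_a}\le\frac\rho{4T_a}.$$

The triangle inequality completes (5). Under rule (3), $\|y_t\|_t\le\sum_k|w_k|\|x_k\|_t\le\sqrt\rho\,\sigma_t$. ∎

**Lemma 2.** *Let $x_i,x_j$ be linearly independent. Suppose some $\ell$ satisfies $\ell^\top x_i=-\ell^\top x_j>|\ell^\top x_k|$ for all $k\notin\{i,j\}$. Then $\rho(x_i-x_j)=4$, and for the pair $\{i,j\}$, rule (2) pulls whichever of the two has the smaller count.*

*Proof.* Every representation of $x_i-x_j$ satisfies $2\ell^\top x_i=\sum_kw_k\ell^\top x_k\le\|w\|_1\ell^\top x_i$. Equality forces the support into $\{i,j\}$. Hence the unique minimizer is $w_i=1$, $w_j=-1$. ∎

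The hypothesis of Lemma 2 persists under small perturbations of the features.

**Lemma 3.** *Fix $K,\lambda,S$. For a horizon $\bar t$, let $G=\log\log\bar t$ and*

$$\mathcal E=\big\{\|\hat\theta_t-\theta\|_{A_t}\le G\text{ for all }K\le t\le\min(\tau,\bar t)\big\}.$$

*Then $\mathbb P[\mathcal E]\to1$ as $\bar t\to\infty$, uniformly over instances and sampling rules.*

*Proof.* Give each arm its own independent noise sequence, with partial sums $\Sigma_{k,n}$. Then $A_t(\hat\theta_t-\theta)=\sum_k\Sigma_{k,T_k(t)}x_k-\lambda\theta$. By Lemma 1,

$$\|\hat\theta_t-\theta\|_{A_t}\le\Big(\sum_k\max_{n\le\bar t}\Sigma_{k,n}^2/n\Big)^{1/2}+\sqrt\lambda\,S.$$

The right side depends on neither the instance nor the rule. It is almost surely $O(\sqrt{\log\log\bar t})$ by the law of the iterated logarithm. ∎

Whenever $\|\hat\theta_t-\theta\|_{A_t}\le G$, the definitions of $i_t$ and $j_t$ give, for all $k$,

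$$(x_k-x_{i_t})^\top\theta+(C_t-G)\|x_k-x_{i_t}\|_t\le I_t(k)\le B(t)\le C_t\|y_t\|_t,\tag{6}$$

$$B(t)\le-y_t^\top\theta+(C_t+G)\|y_t\|_t.\tag{7}$$

**Lemma 4.** *Fix an instance, $\lambda$ and $S$, and let $\delta\to0$. Put $N=2\log(1/\delta)$ and $\bar t=2KHN$. Under either rule, the following hold on $\mathcal E$ for $K\le t\le\tau$, with deterministic error terms.*

1. *$\tau<\bar t$, $C_t=(1+o(1))\sqrt N$ and $G=o(\sqrt N)$.*
2. *If $i_t\ne a^*$, the algorithm continues and selects an arm whose count is $o(N)$. There are $o(N)$ such rounds.*
3. *If $i_t=a^*$ and $t<\tau$, then $\rho(y_t)/\|y_t\|_t^2\le(1+o(1))h_{j_t}N$. The count $T_a(t)$ of the selected arm obeys the same bound, with an extra factor $p_a(y_t)$ under rule (2).*

*Proof.* First let $t\le\min(\tau,\bar t)$. Then $\log\det(A_t/\lambda)=O(\log N)$, which gives the estimate of $C_t$. The estimate of $G$ is immediate.

Suppose $i_t\ne a^*$, and let $y=x_{a^*}-x_{i_t}$. Since $y^\top\hat\theta_t\le0$, we have $\|y\|_t\ge\Delta_{\min}/G$. By (6), $B(t)>0$ and $\|y_t\|_t\ge\|y\|_t/2$. Lemma 1 bounds the selected count by $16G^2/\Delta_{\min}^2$. So there are at most $16KG^2/\Delta_{\min}^2$ such rounds.

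If $i_t=a^*$ and $B(t)>0$, then (7) gives $\|y_t\|_t\ge\Delta_{j_t}/(C_t+G)$. With Lemma 1, this proves item 3.

Every count is therefore at most $(1+o(1))HN$ up to time $\min(\tau,\bar t)$. Hence $\tau<\bar t$. ∎

In Appendices B–D we use the notation of Lemma 4 and work on $\mathcal E$, unless stated otherwise.

## Appendix B: Proof of Theorem 1

### B.1 Construction

Let $m=K-2\ge2$ and $\Delta=\sqrt{1+1/m}$. We have

$$\frac K4\Big(\frac4{\Delta^2}+\frac1{m^2}\Big)=m+1-\frac1{m+1}+\frac{m+2}{4m^2}<m+1.$$

We can thus fix $s\in(0,1)$ such that the numbers $n_j=1+(j-1)s$ satisfy

$$n_m+1>\frac K4\Big(\frac4{\Delta^2}+\frac1{m^2}\Big).\tag{8}$$

Note that $1<n_m<m$. Define

$$g(n,q)=(n+n^2/q)^{-1/2},\qquad g_j=g(n_j,1),\qquad f_j(z)=\sum_{i=1}^{j-1}g_i-jz.$$

The $g_j$ are strictly decreasing, and $f_{j+1}(z)-f_j(z)=g_j-z$.

Number the arms $0,\dots,m+1$. For small $\eta>0$, set

$$x_0=e_3,\qquad x_{m+1}=e_2,\qquad x_j=e_1+\eta u_j\quad(1\le j\le m),$$

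$$u_j=\Big(-j,\ 2j+\frac1m\sum_{i<j}g_i,\ 0\Big)^\top,\qquad\theta=(2m,\ m,\ 2m+\Delta)^\top.$$

Arm $0$ is best. The gaps are $\Delta_j=\Delta-\eta\sum_{i<j}g_i$ and $\Delta_{m+1}=m+\Delta$, so $\kappa<K$. Masses proportional to $2/\Delta^2$, $2/\Delta^2$ and $1/m^2$ on arms $0$, $1$ and $m+1$ show that

$$H^*\le4/\Delta^2+1/m^2+O(\eta).\tag{9}$$

Lemma 2 applies to every pair $\{0,j\}$. For $j=m+1$, take $\ell=(0,1,-1)^\top$. For $j\le m$, choose $z>0$ such that $j$ is the unique maximizer of $k\mapsto f_k(z)$, and take $\ell_1=2m+z$, $\ell_2=m$. Then $\ell^\top x_k=2m+z+\eta f_k(z)$ for $1\le k\le m$, and $\ell^\top x_{m+1}=m$. It remains to set $\ell_3=-\ell^\top x_j$.

We now allow any perturbation of the features and of $\theta$ that has size at most $\eta^2$ and is small enough for Lemma 2 still to apply. This gives the open set.

We use a small parameter $\xi>0$. Constants in $O(\cdot)$ depend only on $m$ and $s$, and those in $O_\xi(\cdot)$ may also depend on $\xi$. We choose $\xi$ first, then $\eta\le\xi$ sufficiently small in terms of $\xi$. Finally, $\delta$ is so small that every $o(1)$ term is at most $\eta^2$.

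### B.2 Location of the challenger

Write $q_k=T_k(t)/N$ and $n=q_1+\dots+q_m$. These are $O(1)$ by Lemma 4. When arm $0$ leads, the algorithm pulls the less sampled of $0$ and $j_t$. All other rounds select counts that are $o(N)$. Therefore, at all times,

$$q_0=\max_{k\ge1}q_k+o(1),\qquad q_{m+1}\le1/4.\tag{10}$$

The second bound uses item 3 of Lemma 4 and $2/(m+\Delta)^2<2/9$.

Call a pull of an arm $j\in\{1,\dots,m\}$ *late* if $q_j\ge\xi$ when the arm is selected.

**Lemma 5.** *At a late pull of arm $j$, we have $q_0\ge\xi$ and*

$$g(n,q_0)\ge g_j-\xi\ \text{ if }j<m,\qquad g(n,q_0)\le g_{j-1}+\xi\ \text{ if }j>1.$$

*Proof.* By Lemma 4 the leader is $0$. Hence $j_t=j$ and $q_0\ge q_j\ge\xi$. Lemma 1 bounds $\sqrt N\|x_0\|_t$ and $\sqrt N\|x_j\|_t$ by $\xi^{-1/2}$. Inequality (6) with $k=m+1$ then gives $\sqrt N\|x_{m+1}\|_t=O_\xi(1)$. These three features are within $O(\eta)$ of the standard basis, so $Q=NA_t^{-1}=O_\xi(1)$.

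Since $Q^{-1}=\operatorname{diag}(n,q_{m+1},q_0)+O(\eta)$, it follows that

$$Q(e_1-e_3)=e_1/n-e_3/q_0+O_\xi(\eta).$$

Put $v=(e_1-e_3)^\top Q(e_1-e_3)=1/n+1/q_0+O_\xi(\eta)$. For $1\le k\le m$ we have $x_k-x_0=e_1-e_3+\eta u_k+O(\eta^2)$, and hence

$$N\|x_k-x_0\|_t^2=v-2\eta k/n+O_\xi(\eta^2).$$

Also $I_t(k)=-\Delta_k+\sqrt N\|x_k-x_0\|_t+o(1)$. Expanding the square root gives

$$I_t(k)=\sqrt v-\Delta+\eta f_k\big(g(n,q_0)\big)+O_\xi(\eta^2).$$

The claim follows from $I_t(j)\ge I_t(j\pm1)$ after division by $\eta$. ∎

### B.3 Counting the pulls

We first bound the count of arm $1$. Suppose it is selected with $q_1\ge1/2$. By (10), $q_0\le n+o(1)$, so $g(n,q_0)^{-2}\ge2n-o(1)$. Lemma 5 and $g_1^{-2}=2$ give $n\le1+O(\xi)$. Consequently,

$$q_1\le1+O(\xi)\quad\text{at all times}.\tag{11}$$

Next consider the first late pull of an arm in $\{2,\dots,m\}$, if there is one. At that round $n\le q_1+m\xi\le q_0+O(\xi)$. Since $q_0\ge\xi$, this gives $g(n,q_0)^{-2}\le2q_0+O(\xi)$. Lemma 5 gives $g(n,q_0)\le g_1+\xi$. Hence

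$$q_0\ge1-O(\xi)\quad\text{from that round on}.\tag{12}$$

Let $t_1$ be the first time at which one of the following occurs:

- (a) $q_j\ge1$ for some $2\le j\le m$;
- (b) the algorithm stops;
- (c) $n\ge n_m$.

Up to time $t_1$, (10) and (11) give $q_0\le1+O(\xi)$.

*Case (a) is impossible.* At a late pull of $j\ge2$ before $t_1$, we have $q_0=1+O(\xi)$ by (12). Thus $g(n,q_0)^{-2}=n+n^2+O(\xi)$, and Lemma 5 yields

$$n_{j-1}-O(\xi)\le n\le n_j+O(\xi).$$

For $j=m$, the upper bound comes from the definition of $t_1$. Each such pull increases $n$ by $1/N$. So $q_j\le s+O(\xi)<1$ at time $t_1$.

*Case (b) is impossible.* By Lemma 4 and (6), stopping requires

$$N\|x_1-x_0\|_t^2\le\Delta^2+O(\xi)=1+1/m+O(\xi).$$

Apply the inequality $N\|y\|_t^2\ge2u^\top y-u^\top A_tu/N$ with $y=x_1-x_0$ and $u=e_1/n_m-e_3$. At time $t_1$ it gives

$$N\|x_1-x_0\|_t^2\ge2\Big(1+\frac1{n_m}\Big)-\frac n{n_m^2}-q_0-O(\eta)\ge1+\frac1{n_m}-O(\xi).$$

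Since $n_m<m$, the two bounds are incompatible for small $\xi$.

Thus $n\ge n_m$ at time $t_1$. Some arm $j\ge2$ has had a late pull, since otherwise (11) would give $n\le1+O(\xi)<n_m$. By (12),

$$\tau/N\ge n+q_0\ge n_m+1-O(\xi).$$

For small $\xi$, (8) and (9) show that this exceeds $KH^*/4$. Since $\mathbb P[\mathcal E]\to1$, the theorem follows. ∎

## Appendix C: Proofs of Theorems 2 and 5

We bound each count at the last pull of its arm, as do Gabillon et al. (2012) and Xu et al. (2018). We combine this with the elliptical potential argument (Abbasi-Yadkori et al., 2011, Lemma 11), started late enough that its value does not depend on $\delta$.

By Lemma 4, there is a deterministic $M=(1+o(1))HN$ with $M\ge HN$ such that

$$\|y_t\|_t^2\ge\rho(y_t)/M\quad\text{whenever }i_t=a^*\text{ and }t<\tau.\tag{13}$$

Let $t_0$ be the first round that selects an arm with count at least $M/K$, and let $t_0=\tau$ if there is none. Then $t_0\le M+K$.

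**Lemma 6.** *Under either rule, $\sum_{t_0\le t<\tau}\sigma_t^2\le\Lambda$ for all small $\delta$.*

*Proof.* Suppose $t_0<\tau$, and write $t=t_0$ and $a=a_{t+1}$. By Lemma 4, the leader is $a^*$. Lemma 1 gives $\|y_t\|_t\le2\sqrt{K/M}$ and $\|x_a\|_t\le\sqrt{K/M}$.

For small $\delta$ we have $G\le C_t/2$. Since $H\le4/\Delta_{\min}^2$, we also have $C_t\ge\frac12\sqrt{M/H}\ge\Delta_{\min}\sqrt M/4$. So (6) gives, for every $k$,

$$\|x_k-x_{a^*}\|_t\le\frac{2\Delta_{\max}}{C_t}+2\|y_t\|_t\le\frac{8\kappa+4\sqrt K}{\sqrt M}.$$

Writing $x_k=(x_k-x_{a^*})+(x_{a^*}-x_a)+x_a$, we get $\|x_k\|_{t_0}\le25\kappa\sqrt{K/M}$. Because $\tau\le2KM$,

$$A_\tau\preceq(1+1250K^2\kappa^2)A_{t_0}\preceq(36K\kappa)^2A_{t_0}.$$

Finally, $\sigma_t\le1$ and $\det A_{t+1}=(1+\sigma_t^2)\det A_t$ for every $t\ge K$. The sum is therefore at most $2\log(\det A_\tau/\det A_{t_0})\le\Lambda$. ∎

### C.1 Proof of Theorem 2

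*First bound.* Lemma 4, applied at the last pull of arm $a$, gives

$$T_a(\tau)\le o(N)+(1+o(1))N\sum_{j\ne a^*}p_a(x_{a^*}-x_j)h_j.$$

Summing over $a$ gives $\tau\le(1+o(1))H'N$.

*Second bound.* Let $\nu_a$ be the number of rounds in $[t_0,\tau)$ that select $a$, and let $U_a$ be the sum of $\sigma_t^2$ over those rounds. Then $\tau=t_0+\sum_a\nu_a$ and $\sum_aU_a\le\Lambda$.

Suppose $\nu_a>0$, and let $t$ be the last such round. We have $T_a(t)\ge\nu_a$. Since $\|x_a\|_t$ is nonincreasing in $t$, we also have $\sigma_t^2\le U_a/\nu_a$. If $i_t\ne a^*$, then $\nu_a=o(N)$. Otherwise (5) and (13) give

$$M^{-1/2}\le\big(\sqrt{U_a}+1/2\big)/\sqrt{\nu_a}.$$

By Minkowski's inequality,

$$\sum_a\nu_a\le o(N)+M\sum_a\big(1/2+\sqrt{U_a}\big)^2\le o(N)+M\big(\sqrt K/2+\sqrt\Lambda\big)^2.$$

*Third bound.* Take the same round $t$, with $i_t=a^*$, and write $p=p(y_t)$. By (13) and Jensen's inequality,

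$$1/M\le\Big(\sum_kp_k\|x_k\|_t\Big)^2\le\sum_kp_k\|x_k\|_t^2.$$

Rule (2) implies $p_k\le T_k(t)/T_a(t)$. Therefore

$$\nu_a\le M\sum_{k:\,p_k>0}T_k(t)\|x_k\|_t^2\le M\sum_{k\text{ partner of }a}\big(T_k(t_0)\|x_k\|_{t_0}^2+U_k\big).$$

When we sum over $a$, each $k$ appears at most $D$ times. Moreover, $\sum_kT_k(t_0)\|x_k\|_{t_0}^2=\operatorname{tr}(I-\lambda A_{t_0}^{-1})\le d$. Hence $\sum_a\nu_a\le o(N)+MD(d+\Lambda)$.

*The planar case.* A unique solution $w$ of (1) is basic, so its support has at most two arms. Suppose it has two. The point $y/\|w\|_1$ lies on the boundary of the polygon $\operatorname{conv}\{\pm x_k\}$, strictly between the two signed features $\operatorname{sign}(w_k)x_k$. These features thus lie on a common edge. A third signed feature on that edge would be an affine combination of them, and moving a little weight to it would give another solution. So the two features are the endpoints of the edge, and no other arm lies on it. Each vertex has two edges, which gives $D\le3$. ∎

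### C.2 Proof of Theorem 5

Under rule (3), Lemma 1 and (13) give $\sigma_t^2\ge1/M$ whenever $i_t=a^*$. Lemmas 4 and 6 then yield $\tau\le M+K+M\Lambda+o(N)$. This proves the first claim.

For the second claim, work on the event of Proposition 1, where (6) and (7) hold with $C_t$ in place of $G$. Let $t<\tau$ and $\beta=C_t\|y_t\|_t$. Inequality (6) with $k=a^*$ gives $\Delta_{i_t}\le\beta$, and (7) then gives $\Delta_{j_t}\le3\beta$. Hence $\sqrt{\rho(y_t)}\le4\beta\sqrt H$, and Lemma 1 gives $\sigma_t^2\ge1/(16HC_t^2)$. The claim follows because $C_t$ is nondecreasing and $\sum_{K\le s<t}\sigma_s^2\le2\log\det(A_t/\lambda)$. ∎

## Appendix D: Proof of Theorem 3

Let $K=2m+2$. Choose $r>0$ small, and then $\epsilon>0$ small in terms of $r$. Let $\theta=e_3$. The arms are $e_3$, $e_2$ and, for $1\le k\le m$,

$$v_k=(\cos\phi_k,\sin\phi_k,\epsilon)^\top,\qquad z_k=e_3-\epsilon^kv_k,\qquad\text{where }\phi_k=\arcsin(r^{m+1-k}).$$

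The best arm is $e_3$, and $z_k$ has gap $\epsilon^{k+1}$.

The functional $(\cos\phi_k,\sin\phi_k,0)$ equals $1$ at $v_k$ and has smaller absolute value at every other arm. As in Lemma 2, the solution of (1) for $e_3-z_k$ is thus supported on $v_k$ alone. So $z_k$ has $h=\epsilon^{-2}$. All remaining suboptimal arms have gap at least $1/2$, and hence $h\le16$.

Each $v_k$ is a combination of $v_1,e_2,e_3$ with coefficients bounded by $1,r,r$. Masses proportional to $1,r,r$ on these three arms give $H^*\le(1+2r)^2\epsilon^{-2}$.

Put $M=N/\epsilon^2$. By Lemma 4, every count is at most $2M$. An arm with count at least $\epsilon M$ can be selected only if $e_3$ leads, the challenger is some $z_l$, and the selected arm is $v_l$. In such a round,

$$B(t)\le C_t\epsilon^l\|v_l\|_t\le(1+o(1))\epsilon^{l+1/2}.$$

For each $k<l$, inequality (6) applied to $z_k$ then gives

$$\sqrt M\|v_k\|_t\le1+2\sqrt\epsilon.\tag{14}$$

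The same inequality holds for every $k$ at time $\tau$, because $B(\tau)\le0$.

Fix $k$, let $t$ be the first time at which (14) holds, and let $qM$ be the count of $v_k$ at that time. All arms other than $v_1,\dots,v_k$ then have count at most $\epsilon M+1$. Dividing $(e_2^\top v_k)^2\le\|v_k\|_t^2\,e_2^\top A_te_2$ by $\sin^2\phi_k$ gives

$$1\le(1+2\sqrt\epsilon)^2\big(q+2mr^2+K\epsilon r^{-2m}+o(1)\big).$$

By the choice of $r$ and $\epsilon$, this lower bound on $q$ can be made arbitrarily close to $1$ for every $k$. The resulting lower bound on $\tau/(H^*N)$ is then arbitrarily close to $m$, and in particular exceeds $m-1/2=(K-3)/2$. ∎

## Appendix E: Proof of Theorem 4

Here the noise moves the *leader* among many similar arms. The following lemma shows that no one of them leads for too long.

**Lemma 7.** *Let $W$ be a standard Brownian motion, and let $\mu(J)=\int_0^1\mathbf 1\{W_s/s\in J\}\,ds$. There is an almost surely finite random variable $\Gamma$ such that $\mu$ has a density bounded by $\Gamma/(\pi(1+x^2))$.*

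*Proof.* The process $\tilde W_r=rW_{1/r}$ is a Brownian motion, and $\mu(J)=\int_1^\infty\mathbf 1\{\tilde W_r\in J\}r^{-2}dr$. Let $\mathcal L(r,x)$ be the jointly continuous local time of $\tilde W$. Splitting the integral dyadically bounds the density of $\mu$ by $\sum_{i\ge1}4^{1-i}\mathcal L(2^i,x)$.

Almost surely, both $\sup_{u\le r}|\tilde W_u|$ and $\sup_x\mathcal L(r,x)$ are $O(\sqrt{r\log\log r})$ as $r\to\infty$. The second statement is due to Kesten (1965). So there is a finite random $\Gamma_0$ such that both quantities are at most $\Gamma_04^{i/3}$ at $r=2^i$, for all $i\ge1$. Local time vanishes outside the range of the path. The density is therefore at most

$$4\Gamma_0\sum_{i\ge1:\ 4^{i/3}\ge|x|/\Gamma_0}4^{-2i/3}\le8\Gamma_0\min(1,\Gamma_0^2/x^2).\qquad∎$$

Fix a universal $c_0>0$ with $\mathbb P[c_0\Gamma<1/2]\ge0.95$. Let $m=K-3$, and let $z_j=-\cot(\pi j/m)$ for $1\le j<m$, with $z_0=-\infty$ and $z_m=\infty$. These are quantiles of the Cauchy distribution, so

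$$\mu([z_{j-1},z_j])\le\Gamma/m\qquad(1\le j\le m).\tag{15}$$

### E.1 Construction

The parameters $K,\delta,\lambda,S$ are fixed, and asymptotic notation now refers to $\Delta\to0$. For each $\Delta$, a further parameter $\eta>0$ is chosen sufficiently small. Set

$$\gamma=\Delta^{2/3},\qquad C=\sqrt{\log\frac1{\delta\Delta}},\qquad N=\frac{C^2}{9\Delta^2},\qquad\bar n=\lceil c_0mN\rceil.$$

The parameter is $\theta=(0,-\Delta,-1,1)^\top$. The arms are

$$x_0=e_2,\qquad x_\pm=\Delta^{-1}e_3\pm\gamma e_4,\qquad x_j=e_1+\eta u_j\quad(1\le j\le m),$$

$$u_j=j(e_1+2\gamma e_4)+\bar n^{-1/2}\Big(\sum_{i=1}^{j-1}z_i\Big)e_3.$$

We call arms $1,\dots,m$ the *cluster*.

Lemma 2 applies to each pair $\{0,j\}$ with $j$ in the cluster. To see this, fix $z\in(z_{j-1},z_j)$ and define $\ell$ by

$$\ell_1=1,\qquad\ell_3=-\frac\Delta4,\qquad1+2\gamma\ell_4=\frac{\Delta z}{4\sqrt{\bar n}},\qquad\ell_2=-\ell^\top x_j.$$

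Then $\ell^\top(u_{k+1}-u_k)=\Delta(z-z_k)/(4\sqrt{\bar n})$, so $j$ uniquely maximizes $\ell^\top x_k$ over the cluster. These values tend to $1$ as $\eta\to0$, while $|\ell^\top x_\pm|\le3/4+o(1)$.

### E.2 Problem complexity

We have $(u_{j+1}-u_j)^\top\theta=2\gamma-z_j/\sqrt{\bar n}\ge\gamma$ and $u_1^\top\theta>0$. So arm $m$ is best.

The identities

$$\gamma e_4=\frac{x_+-x_-}2,\qquad e_3=\frac{\Delta(x_++x_-)}2,\qquad e_1=\frac{x_1-2\eta\gamma e_4}{1+\eta}$$

show that $\sqrt{\rho(u_{j+1}-u_j)}\le4$. By the triangle inequality, $h_j\le16/\gamma^2=o(\Delta^{-2})$ for $1\le j<m$. Also $h_\pm=O(\Delta^2)$ and $h_0=4/\Delta_0^2=(4+o(1))/\Delta^2$. Therefore

$$H'=(1+o(1))H=(4+o(1))/\Delta^2.$$

In particular, $\max(K,L,1/\lambda)\le H'\le2H$ for small $\Delta$.

In the $j$-th summand of $H_0$, choose the pair $(j,0)$. It contributes $9\cdot\frac12\cdot4/\Delta_0^2=\frac92h_0$. Summing over the cluster gives $H_0\ge\frac92mh_0\ge4mH'$.

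### E.3 Stopping time

Realize the noise so that successive pulls from the cluster use successive terms of one independent Gaussian sequence, with partial sums $\Sigma_n$. This does not change the law of the experiment. Let $\varepsilon_\pm$ be the noise in the initial pulls of $x_\pm$.

Apply Lemma 3 with $\bar t=\bar n+N+2$, so that $G=o(C)$. We work on the event that $\mathcal E$ holds, that $|\varepsilon_\pm|\le G$, and that the first $\bar n$ cluster noises are bounded in absolute value by $\bar n$. Its probability tends to one, uniformly in $\eta$.

The initialization gives $\det(A_t/\lambda)\ge2/(\lambda\Delta^2)$. For $K\le t\le\bar t$, it follows that $C_t-G\ge C$. Also $C_t=O(C)$ in this range.

Let $n$ be the number of cluster pulls so far. Consider a round at which

$$T_+=T_-=1,\qquad T_0+\lambda\le N,\qquad n<\bar n.\tag{16}$$

*The selected pair.* Every arm has $\|x_k\|_t\le1$. The arms $x_\pm$ have mean at most $1-1/\Delta$, and all other means lie in $[-1,1]$. Hence neither of $x_\pm$ leads, and both have negative indices.

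For $j$ in the cluster, $\Delta\le(x_j-x_0)^\top\theta\le2\Delta$. Since $x_0$ is orthogonal to all other features, $\|x_j-x_0\|_t^2\ge1/(T_0+\lambda)\ge1/N$. By (6), if one of $0$ and $j$ leads, the other has index at least $-2\Delta+C/\sqrt N=\Delta$. For small $\eta$, the index of one cluster arm against another is less than $\Delta$.

Thus the algorithm continues. Its pair is $\{0,j\}$ for some $j$ in the cluster, and it pulls the less sampled of the two.

*Rounds in which arm $0$ leads.* Here $\Delta\le G\|x_j-x_0\|_t$. By Lemma 1, the selected count is at most $2G^2/\Delta^2=o(N)$.

*Rounds in which a cluster arm leads.* At $\eta=0$, the matrix $A_t$ is diagonal, and

$$\hat\theta_{t,1}=\frac{\Sigma_n}{n+\lambda},\qquad\hat\theta_{t,3}=\frac{-2+\Delta(\varepsilon_++\varepsilon_-)}{2+\lambda\Delta^2},\qquad\hat\theta_{t,4}=\frac{2\gamma^2+\gamma(\varepsilon_+-\varepsilon_-)}{\lambda+2\gamma^2}.$$

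For fixed $\Delta$, these three coordinates converge to the displayed values as $\eta\to0$. The convergence is uniform over all histories considered, because the horizon and the relevant noises are bounded and $A_t\succeq\lambda I$.

Put $Z_n=\sqrt{\bar n}\,\Sigma_n/(n+\lambda)$. Since $\sqrt{\bar n}\,\gamma^2G\to0$, we obtain

$$\big|\sqrt{\bar n}\,(u_{k+1}-u_k)^\top\hat\theta_t-(Z_n-z_k)\big|\le\omega\qquad(1\le k<m)$$

for a deterministic $\omega=o(1)$ and all sufficiently small $\eta$. A cluster leader maximizes $u_k^\top\hat\theta_t$. Hence $j$ can lead only if $z_{j-1}-\omega\le Z_n\le z_j+\omega$.

*The counts.* Every cluster pull increases $n$. As long as (16) has held in all previous rounds, we therefore have

$$T_j\le o(N)+V_j,\qquad V_j=\#\{n\le\bar n:\ z_{j-1}-\omega\le Z_n\le z_j+\omega\},$$

and $T_0\le1+\max_{1\le j\le m}T_j$.

By Donsker's theorem, $Z_{\lfloor\bar ns\rfloor}$ converges in law to $W_s/s$ in the uniform norm on each interval $[s_0,1]$ with $s_0>0$. The times $s<s_0$ contribute at most $s_0$ to $V_j/\bar n$, and $\mu$ has no atoms. Hence the vector $(V_j/\bar n)_j$ converges in law to $(\mu([z_{j-1},z_j]))_j$. By (15) and the choice of $c_0$,

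$$\liminf_{\Delta\to0}\mathbb P\big[\max_jV_j<N/2\big]\ge0.95.$$

On this event $T_0+\lambda\le(1/2+o(1))N$. By induction, (16) holds until $n$ reaches $\bar n$, and the algorithm does not stop before then.

For small $\Delta$, with probability at least $0.9$, we thus have

$$\tau\ge\bar n\ge\frac{c_0mC^2}{9\Delta^2}.$$

Finally, $m\ge2K/5$, $H'\le5/\Delta^2$ and $\log(H'/\delta)\le3C^2$. The theorem follows with $c=2c_0/675$. ∎
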